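# Huber and Huber-Lasso Bounds for Adaptively Collected Data: A Proof Without Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result of Vu (2025), a deviation inequality for the Huber and Huber-Lasso estimators when the features are collected adaptively and the noise has only a finite $(1+\delta)$-th moment. The sample-size conditions and the failure probability are unchanged, and the constants in the error bounds are no larger.

Earlier proofs show that the Huber loss is strongly convex near the true parameter with high probability, and then that the estimator lies in that neighborhood. We need neither step. A scalar inequality compares the Huber loss with the square loss at every distance from the truth, and its remainder is controlled by the same supermartingale that controls the gradient. What is left is the usual Lasso calculation. The only concentration inequality we quote is Hoeffding's. As an application, we derive a regret bound for the associated bandit algorithms.

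## 1 Introduction

A contextual bandit algorithm estimates its reward model from observations that it has selected itself. When the rewards are heavy-tailed and the model is sparse, a natural estimator combines the loss of Huber (1973) with an $\ell_1$-penalty. Its analysis faces two obstacles: the observations are dependent, and the loss has no curvature at large residuals.

Vu (2025) overcomes both when a fixed fraction of the features are i.i.d. The result is Proposition 3.1 of that paper. We take it as the main theorem, since the paper's Proposition 2.1 and Lemma A.1 lead up to it and its bandit estimates are applications of it. (A regret rate is announced in its introduction, but no regret theorem is stated.) The proof follows Sun, Zhou and Fan (2020) and has three parts:

1. An exponential-moment bound on the gradient, in the manner of Catoni (2012).
2. A second probabilistic argument for local restricted strong convexity, using McDiarmid's inequality, symmetrization, contraction and a maximal inequality.
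3. A localization argument, in which an intermediate estimator is constructed and shown by contradiction to equal the actual one (see also Fan et al., 2018).

The shortest alternative we know starts from the fixed-design analysis of Sun, Zhou and Fan (2020, Lemma 1 and Theorem 3), which compares a local Hessian with the Gram matrix. The Gram matrix can then be controlled entry by entry, as in van de Geer and Bühlmann (2009) and Bastani and Bayati (2020). This route avoids empirical processes, but it still needs a second event involving the noise for part 2, and it still needs part 3. In the unpenalized case, Kang and Kim (2023) analyze Huber regression on bandit data.

Our proof replaces parts 2 and 3 by one inequality. If $\psi$ denotes clipping to $[-1,1]$, then for **all** real $e$ and $v$,

$$v^2\le(1+2|v|)\,v\{\psi(e)-\psi(e-v)\}+v^2\psi(e)^2. \tag{1.1}$$

Summed over the sample, this bounds the ordinary Gram form by the quantity that the optimality condition controls, plus a multiple of the sum of squared clipped errors. The exponential bound for the gradient has enough slack to control that sum as well, with no loss in its constant or its probability.

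**Contributions and Organization.** The paper makes three contributions.

(a) **A reduction to the Gram matrix.** On a single event, and for any bounded adapted design, both estimators satisfy the usual error bounds whenever the realized Gram matrix has a large enough restricted eigenvalue (Proposition 2.1).

(b) **The main theorem.** Vu's result follows by applying Hoeffding's inequality to the features alone (Proposition 3.1). The complete proof consists of Appendix A and Sections B.1–B.2.

(c) **Bandit guarantees.** Because the reduction is pathwise, it gives forced-sample, all-sample and regret bounds without extracting an i.i.d. subsample from the algorithm's choices (Proposition 3.2).

To our knowledge, the new step is the use of (1.1) together with the joint bound of Lemma A.1. Both have relatives. Global curvature bounds are familiar for self-concordant losses (Bach, 2010; Ostrovskii and Bach, 2021), a class that contains smoothed Huber losses but not the Huber loss itself. Keeping a quadratic term in the exponent is common in the theory of self-normalized processes (de la Peña, Klass and Lai, 2004). The cone argument (Bickel, Ritov and Tsybakov, 2009) and the Gram matrix estimate of Lemma A.3 are standard, and we prove them for completeness.

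Section 2 gives the model, the reduction and the algorithms. Section 3 states the main theorem and its bandit consequences. The appendices contain the proofs.

## 2 Problem Formulation

### 2.1 Adapted features and heavy-tailed noise

We observe $Y_t=X_t^{\mathrm T}\beta^*+\varepsilon_t$ for $t\in[n]$, where $\beta^*\in\mathbb R^d$ vanishes outside a set $S$ with $|S|\le s_0$ and $1\le s_0\le d$.

**Assumption 2.1.** There is a filtration $(\mathcal F_t)$ such that $X_t$ is $\mathcal F_{t-1}$-measurable, $\varepsilon_t$ is $\mathcal F_t$-measurable, and, for some $\delta\in(0,1]$,

$$\|X_t\|_\infty\le x_{\max},\qquad \mathbb E(\varepsilon_t\mid\mathcal F_{t-1})=0,\qquad \mathbb E(|\varepsilon_t|^{1+\delta}\mid\mathcal F_{t-1})\le\nu_\delta .$$

Thus $\mathcal F_{t-1}$ records the past and the current feature vector. This is the form in which Vu (2025, Section B.1) uses the noise assumption. We do not require the errors to be independent.

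**Definition 2.1.** A positive semidefinite matrix $A$ belongs to the restricted eigenvalue class $\mathfrak C(S,\phi)$ if $u^{\mathrm T}Au\ge\phi\|u\|_2^2$ for all $u$ in the cone

$$\mathcal C=\{u\in\mathbb R^d:\|u_{S^c}\|_1\le3\|u_S\|_1\}.$$

Every $u\in\mathcal C$ satisfies $\|u\|_1\le4\|u_S\|_1\le4\sqrt{s_0}\|u\|_2$.

### 2.2 Tail inequalities for an arbitrary adapted design

Let $\ell_\tau(y)$ equal $y^2/2$ for $|y|\le\tau$ and $\tau|y|-\tau^2/2$ otherwise. Let $\widehat\beta$ be any minimizer of

$$L(\beta)+\lambda\|\beta\|_1,\qquad L(\beta)=\frac1n\sum_{t=1}^n\ell_\tau(Y_t-X_t^{\mathrm T}\beta).$$

This is the *Huber-Lasso* estimator if $\lambda>0$ and the *Huber* estimator if $\lambda=0$. For the latter we adopt Vu's low-dimensional convention $S=[d]$ and $s_0=d$, so that $A\in\mathfrak C(S,\phi)$ means $A\succeq\phi\mathrm I_d$.

Given $z>0$ and a positive $\tau_0\ge\nu_\delta^{1/(1+\delta)}$, we always set

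$$\tau=\tau_0\Big(\frac nz\Big)^{1/(1+\delta)},\qquad \lambda_0=\frac{4x_{\max}\tau z}{n}=4x_{\max}\tau_0\Big(\frac zn\Big)^{\delta/(1+\delta)}. \tag{2.1}$$

Write $\widehat\Sigma=n^{-1}\sum_{t=1}^nX_tX_t^{\mathrm T}$ for the Gram matrix.

**Proposition 2.1.** Under Assumption 2.1, there is an event $\mathcal E$ of probability at least $1-2de^{-z}$ on which the following hold for every $\kappa>0$ such that $\widehat\Sigma\in\mathfrak C(S,\kappa)$.

(i) (Huber-Lasso) If $n\kappa\ge2304\,x_{\max}^2s_0z$ and $\lambda_0\le\lambda\le\kappa\tau/(24x_{\max}s_0)$, then

$$\|\widehat\beta-\beta^*\|_2\le\frac{9\sqrt{s_0}\,\lambda}{2\kappa},\qquad\|\widehat\beta-\beta^*\|_1\le\frac{18s_0\lambda}{\kappa}.$$

(ii) (Huber) If $n\kappa\ge56\,x_{\max}^2dz$, then $\|\widehat\beta-\beta^*\|_2\le\sqrt d\,\lambda_0/\kappa$.

Vu's Proposition 2.1 assumes local strong convexity instead, through the event

$$\Omega(\phi,r)=\big\{\langle\nabla L(\beta^*+u)-\nabla L(\beta^*),u\rangle\ge\phi\|u\|_2^2\ \text{ for all }u\in\mathcal C\text{ with }\|u\|_2\le r\big\}.$$

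We do not need that result, but it follows from the same computation.

**Proposition 2.2** (Vu, 2025, Proposition 2.1)**.** For $\phi,r>0$, the following hold on $\mathcal E\cap\Omega(\phi,r)$.

(i) (Huber-Lasso) If $\lambda\ge\lambda_0$ and $r\ge\rho:=3\sqrt{s_0}\lambda/(2\phi)$, then $\|\widehat\beta-\beta^*\|_2\le\rho$ and $\|\widehat\beta-\beta^*\|_1\le6s_0\lambda/\phi$.

(ii) (Huber) If $r\ge\rho:=\sqrt d\,\lambda_0/(2\phi)$, then $\|\widehat\beta-\beta^*\|_2\le\rho$.

### 2.3 Bandit model and algorithms

There are $K$ arms, and the contexts $X_t$ are i.i.d. copies of a vector $X$ with $\|X\|_\infty\le x_{\max}$. Arm $i$ pays $X_t^{\mathrm T}\beta_i^*+\varepsilon_{i,t}$, where $\|\beta_i^*\|_0\le s_0$ and $\|\beta_i^*\|_2\le b_2$. The errors are centered, are independent of one another and of the contexts, and satisfy $\mathbb E|\varepsilon_{i,t}|^{1+\delta}\le\nu_\delta$. A policy that plays $\pi_t$ in round $t$ has regret

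$$R_T=\sum_{t\le T}\big(\max_iX_t^{\mathrm T}\beta_i^*-X_t^{\mathrm T}\beta^*_{\pi_t}\big).$$

**Assumption 2.2** (Vu, 2025, Assumptions 2.3–2.4)**.** There are $h,p_*,\gamma>0$ and a partition $[K]=K_{\rm opt}\cup K_{\rm sub}$ with the following properties. Almost surely, the mean reward of each arm in $K_{\rm sub}$ is more than $h$ below the best. For $i\in K_{\rm opt}$, the region

$$U_i=\{x:x^{\mathrm T}\beta_i^*>\max_{j\ne i}x^{\mathrm T}\beta_j^*+h\}$$

satisfies $\mathbb P(X\in U_i)\ge p_*$ and $\mathbb E(XX^{\mathrm T}\mid X\in U_i)\succeq\gamma\mathrm I_d$.

Like Vu, we use the forced-sampling scheme of Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020), with the tuning specified below. Fix $q\in\mathbb N$. For each $k\ge0$, the block of rounds $((2^k-1)Kq,\,2^kKq]$ is *forced*: the arms are played in order, $q$ times each. Let $\mathcal S_{i,t}$ be the set of rounds up to $t$ in which arm $i$ is played, and let $\mathcal T_{i,t}\subseteq\mathcal S_{i,t}$ consist of the forced ones.

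**Algorithm 1** (Huber-Lasso and Huber bandits)**.**

1. After round $t$, fit $\widehat\beta^{\rm F}_{i,t}$ on $\mathcal T_{i,t}$ and $\widehat\beta^{\rm A}_{i,t}$ on $\mathcal S_{i,t}$, for each arm that has been played. Use (2.1) with $n$ the size of the sample and $z=z_t:=\log(2dt^6)$. Take $\lambda=\lambda_0$ for the Huber-Lasso bandit and $\lambda=0$ for the Huber bandit.
2. If round $t+1$ is forced, play the scheduled arm.
3. Otherwise, let $\mathcal D$ be the set of arms whose prediction $X_{t+1}^{\mathrm T}\widehat\beta^{\rm F}_{i,t}$ is at most $h/2$ below the largest. Play an arm in $\mathcal D$ that maximizes $X_{t+1}^{\mathrm T}\widehat\beta^{\rm A}_{i,t}$.

## 3 Regret Analysis

We first state the main theorem. Vu formulates it for the observations indexed by a fixed set $\mathcal A$. Such a subsample inherits Assumption 2.1, so we relabel it as $[n]$, with $n=|\mathcal A|$.

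**Proposition 3.1** (Main theorem; Vu, 2025, Proposition 3.1)**.** Let Assumption 2.1 hold, and let $p,\phi>0$ and $\alpha\in(0,1)$. Suppose that a set $\mathcal A'\subseteq[n]$ with $|\mathcal A'|\ge pn/2$ indexes i.i.d. features whose second-moment matrix lies in $\mathfrak C(S,\phi)$. If $\mathcal A'$ is random, this is understood conditionally on $\mathcal A'$. There are absolute constants $C_1,C_2$ such that each conclusion below holds with probability at least $1-\alpha-2de^{-z}$.

(i) (Huber-Lasso) If

$$n\ge\frac{C_1}p\max\Big\{\Big(\frac{x_{\max}^2s_0}\phi\Big)^2\log\frac{2d}\alpha,\ \frac{x_{\max}^2s_0}\phi z\Big\}\quad\text{and}\quad\lambda_0\le\lambda\le\frac{p\phi\tau}{60x_{\max}s_0},$$

then

$$\|\widehat\beta-\beta^*\|_2\le12\frac{\sqrt{s_0}\,\lambda}{p\phi},\qquad\|\widehat\beta-\beta^*\|_1\le48\frac{s_0\lambda}{p\phi}.$$

(ii) (Huber) If

$$n\ge\frac{C_2}p\max\Big\{\Big(\frac{x_{\max}^2d}\phi\Big)^2\log\frac e\alpha,\ \frac{x_{\max}^2d}\phi z\Big\},$$

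then

$$\|\widehat\beta-\beta^*\|_2\le\frac{10x_{\max}\sqrt d\,\tau_0}{p\phi}\Big(\frac zn\Big)^{\delta/(1+\delta)}.$$

One may take $C_1=102400$ and $C_2=220$. Vu's part (ii) has $16$ in place of $10$, so our bound gives $\|\widehat\beta-\beta^*\|_2<r$ for every radius $r$ allowed there. The upper limit on $\lambda$ is the one derived in Vu's Section B.2. Vu's display (3.2) misprints $|\mathcal A|/z$ as $|\mathcal A|/\tau$.

For the bandit problem, put $\kappa_0=p_*\gamma$ and

$$M=\max\Big\{51200\Big(\frac{x_{\max}^2s_0}{\kappa_0}\Big)^2,\ \Big(\frac{1440x_{\max}^2s_0\tau_0}{h\kappa_0}\Big)^{(1+\delta)/\delta}\Big\},$$

$$\rho_t(N)=\frac{360x_{\max}s_0\tau_0}{\kappa_0}\Big(\frac{z_t}N\Big)^{\delta/(1+\delta)}.$$

Recall that $s_0=d$ for the Huber bandit.

**Proposition 3.2.** Let Assumption 2.2 hold, and run Algorithm 1 with $q\ge20M\log(2d)$.

(i) (Forced samples) For $i\in[K]$ and $t\ge(Kq)^2$, with probability at least $1-2t^{-6}$,
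$$\|\widehat\beta^{\rm F}_{i,t}-\beta_i^*\|_1\le h/(4x_{\max}).$$

(ii) (All samples) For $i\in K_{\rm opt}$ and $t\ge2(Kq)^2$, with probability at least $1-3t^{-4}$,
$$\|\widehat\beta^{\rm A}_{i,t}-\beta_i^*\|_1\le\rho_t(t)\le h/(4x_{\max}).$$

(iii) (Regret) For any integer $t_0\ge2(Kq)^2$, with probability at least $1-2Kt_0^{-3}$, for all $T$,
$$R_T\le2x_{\max}\sqrt{s_0}\,b_2\{t_0+Kq(1+\log_2T)\}+\frac{1440x_{\max}^2s_0\tau_0}{\kappa_0}\,T^{1/(1+\delta)}z_T^{\delta/(1+\delta)}.$$

Parts (i) and (ii) are counterparts, for our tuning, of Vu's Proposition 3.2 and Lemma B.9. Part (iii) has the same dependence on $T$ as the low-dimensional bound of Kang and Kim (2023). It gives the rate $O(T^{1/2+\epsilon})$ announced by Vu for $\epsilon>(1-\delta)/(2+2\delta)$, and hence for every $\epsilon>0$ when $\delta=1$. We make no claim for smaller $\epsilon$.

## A Technical Lemmas

In this appendix and in Sections B.1 and B.3, we choose units in which $x_{\max}=\tau=1$. To do so, divide the features by $x_{\max}$, divide the responses and errors by $\tau$, and multiply parameter vectors and radii by $x_{\max}/\tau$. This divides $\lambda$ and $\lambda_0$ by $x_{\max}\tau$, and divides $\kappa$ and $\phi$ by $x_{\max}^2$. Propositions 2.1 and 2.2 are invariant under this change. In the new units, (2.1) gives

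$$\lambda_0=4z/n,\qquad\mathbb E(|\varepsilon_t|^{1+\delta}\mid\mathcal F_{t-1})\le z/n. \tag{A.1}$$

Write $\psi(y)=\max\{-1,\min(y,1)\}$ for the derivative of the loss, and put $a_t=\psi(\varepsilon_t)$.

**Lemma A.1.** The event

$$\mathcal E=\Big\{\Big\|\sum_{t=1}^na_tX_t\Big\|_\infty+\frac1{12}\sum_{t=1}^na_t^2<2z\Big\}$$

has probability at least $1-2de^{-z}$.

*Proof.* Fix a coordinate $j$ and a sign. Put $\xi_t=\pm X_{tj}$ and $w_t=a_t\xi_t+a_t^2/12$, so that $|w_t|\le\frac{13}{12}|a_t|\le\frac{13}{12}$. The increasing function $(e^w-1-w)/w^2$ is below $\frac34$ at $w=\frac{13}{12}$, and $\frac1{12}+\frac34(\frac{13}{12})^2<1$. Therefore

$$e^{w_t}\le1+w_t+\tfrac34w_t^2\le1+a_t\xi_t+a_t^2\le1+\varepsilon_t\xi_t+|\varepsilon_t|^{1+\delta}.$$

The last step uses $|\varepsilon_t-a_t|+a_t^2=\min(\varepsilon_t^2,|\varepsilon_t|)\le|\varepsilon_t|^{1+\delta}$.

By (A.1), $\mathbb E(e^{w_t}\mid\mathcal F_{t-1})\le1+z/n$, and so $\mathbb E\exp(\sum_tw_t)\le e^z$. Markov's inequality gives $\mathbb P(\sum_tw_t\ge2z)\le e^{-z}$. Take a union bound over the $2d$ choices of coordinate and sign. □

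**Lemma A.2.** Inequality (1.1) holds for all $e,v\in\mathbb R$.

*Proof.* Let $a=\psi(e)$ and $b=\psi(e-v)$. Since $\psi$ is nondecreasing, $v(a-b)=|v||a-b|$, so the claim reads

$$v^2(1-a^2)\le|v||a-b|+2v^2|a-b|.$$

If $|a|=1$, the left side vanishes. If $|b|=1$, then $1-a^2=b^2-a^2\le2|a-b|$. Otherwise nothing is clipped, and $a-b=v$. □

The last lemma involves only the features. It uses the inequality of Hoeffding (1963): an average of $m$ independent variables with values in $[-1,1]$ differs from its mean by more than $y$ with probability at most $2e^{-my^2/2}$.

**Lemma A.3.** Let $V_1,\dots,V_m$ be i.i.d., with $\|V_1\|_\infty\le x_{\max}$ and $\Sigma=\mathbb EV_1V_1^{\mathrm T}\in\mathfrak C(S,\phi)$. Suppose that either

(i) $m\ge51200\,(x_{\max}^2s_0/\phi)^2\log(2d/\alpha)$, or

(ii) $m\ge110\,(x_{\max}^2d/\phi)^2\log(e/\alpha)$.

Then $m^{-1}\sum_tV_tV_t^{\mathrm T}\in\mathfrak C(S,4\phi/5)$ with probability at least $1-\alpha$.

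*Proof.* Take $x_{\max}=1$ and let $H=m^{-1}\sum_tV_tV_t^{\mathrm T}-\Sigma$. Hoeffding's inequality gives $\mathbb P(e^{mH_{jk}^2/4}>y)\le2y^{-2}$ for $y\ge1$, so $\mathbb Ee^{mH_{jk}^2/4}\le3$. By Markov's inequality, with probability at least $1-\alpha$,

$$d^{-2}\sum_{j,k}e^{mH_{jk}^2/4}\le3/\alpha.$$

In case (i), bound each term by the whole sum to get $H_{jk}^2\le4m^{-1}\log(3d^2/\alpha)\le\{\phi/(80s_0)\}^2$. For $u\in\mathcal C$, it follows that

$$|u^{\mathrm T}Hu|\le\|u\|_1^2\max_{j,k}|H_{jk}|\le\phi\|u\|_2^2/5.$$

In case (ii), Jensen's inequality gives $\sum_{j,k}H_{jk}^2\le4d^2m^{-1}\log(3/\alpha)\le\phi^2/25$. Hence $|u^{\mathrm T}Hu|\le\phi\|u\|_2^2/5$ for every $u$. □

## B Proofs of Main Results

### B.1 Proof of Proposition 2.1

Work on the event $\mathcal E$ of Lemma A.1. Put $u=\widehat\beta-\beta^*$ and

$$D(u)=\frac1n\sum_{t=1}^nX_t^{\mathrm T}u\,\{\psi(\varepsilon_t)-\psi(\varepsilon_t-X_t^{\mathrm T}u)\}\ge0.$$

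Average (1.1) over $t$, with $e=\varepsilon_t$ and $v=X_t^{\mathrm T}u$. Since $|X_t^{\mathrm T}u|\le\|u\|_1$ and $\sum_ta_t^2\le24z$,

$$u^{\mathrm T}\widehat\Sigma u\le(1+2\|u\|_1)D(u)+\frac{24z}n\|u\|_1^2. \tag{B.1}$$

Optimality of $\widehat\beta$ gives $n^{-1}\sum_t\psi(\varepsilon_t-X_t^{\mathrm T}u)X_t=\lambda g$ for a subgradient $g$ of $\|\cdot\|_1$ at $\widehat\beta$. This subgradient satisfies $g^{\mathrm T}u\ge\|\widehat\beta\|_1-\|\beta^*\|_1\ge\|u_{S^c}\|_1-\|u_S\|_1$. Since $\|n^{-1}\sum_ta_tX_t\|_\infty<\lambda_0/2$,

$$D(u)\le\frac{\lambda_0}2\|u\|_1+\lambda(\|u_S\|_1-\|u_{S^c}\|_1). \tag{B.2}$$

*Proof of Part (i).* As $\lambda\ge\lambda_0$, (B.2) gives $0\le D(u)\le\frac\lambda2(3\|u_S\|_1-\|u_{S^c}\|_1)$. Hence $u\in\mathcal C$, $\|u\|_1\le4\sqrt{s_0}\|u\|_2$ and $D(u)\le\frac32\sqrt{s_0}\lambda\|u\|_2$. Substituting in (B.1),

$$\kappa\|u\|_2^2\le\tfrac32\sqrt{s_0}\,\lambda\|u\|_2+\Big(12s_0\lambda+\frac{384s_0z}n\Big)\|u\|_2^2.$$

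By hypothesis, the coefficient in parentheses is at most $\kappa/2+\kappa/6$. Thus $\|u\|_2\le9\sqrt{s_0}\lambda/(2\kappa)$, and so $\|u\|_1\le18s_0\lambda/\kappa$.

*Proof of Part (ii).* Now $\lambda=0$, and $\|u\|_1\le\sqrt d\|u\|_2$. Combining (B.1) and (B.2) with $\lambda_0=4z/n$,

$$\kappa\|u\|_2^2\le\tfrac12\sqrt d\,\lambda_0\|u\|_2+\frac{28dz}n\|u\|_2^2.$$

The last coefficient is at most $\kappa/2$, so $\|u\|_2\le\sqrt d\,\lambda_0/\kappa$. □

### B.2 Proof of Proposition 3.1

Apply the corresponding case of Lemma A.3 to the $m\ge pn/2$ features indexed by $\mathcal A'$. The remaining features add a positive semidefinite matrix to $\widehat\Sigma$. So, with probability at least $1-\alpha$,

$$\widehat\Sigma\in\mathfrak C(S,\kappa),\qquad\kappa=\frac p2\cdot\frac{4\phi}5=\frac{2p\phi}5.$$

The hypotheses of Proposition 2.1 hold for this $\kappa$, because $\frac25C_1\ge2304$, $\frac25C_2\ge56$ and $\kappa/24=p\phi/60$. Intersecting with $\mathcal E$ gives part (i) with constants $45/4\le12$ and $45\le48$, and part (ii) with constant $4\cdot\frac52=10$. □

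This completes the proof of the main theorem. The remaining two sections prove the supplementary results.

### B.3 Proof of Proposition 2.2

Keep the notation of Section B.1 and assume $u\ne0$. Note that $D(u)=\langle\nabla L(\beta^*+u)-\nabla L(\beta^*),u\rangle$. Inequality (B.2) is now strict, so in both parts $u\in\mathcal C$ and $D(u)<\phi\rho\|u\|_2$.

Let $\theta=\min(1,r/\|u\|_2)$. Monotonicity of $\psi$ and the event $\Omega(\phi,r)$ give

$$D(u)\ge D(\theta u)/\theta\ge\phi\|u\|_2\min(\|u\|_2,r).$$

Hence $\min(\|u\|_2,r)<\rho\le r$, which forces $\|u\|_2<\rho$. The $\ell_1$-bound follows from $u\in\mathcal C$. □

### B.4 Proof of Proposition 3.2

Run the algorithm indefinitely, and let $\mathcal F_{t-1}$ be generated by the history before round $t$ together with $X_t$. Fix an arm $i$, and let $S$ be its support, or $[d]$ for the Huber bandit.

The time $\sigma_k$ of the $k$-th pull of arm $i$ is bounded, because of the forced rounds, and $\{\sigma_k=t\}\in\mathcal F_{t-1}$. For each fixed $n$, the first $n$ observations of the arm therefore satisfy Assumption 2.1 with the filtration $(\mathcal F_{\sigma_{k+1}-1})_{k\ge0}$. Its forced observations also satisfy Assumption 2.1, since they occur at deterministic times. With $z=z_t$, the event $\mathcal E$ for any one such sample fails with probability at most $t^{-6}$.

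Suppose that a sample has size $n\le N$, where $N\ge Mz_t$. On its event $\mathcal E$,

$$n\widehat\Sigma\in\mathfrak C(S,\kappa_0N/5)\quad\Longrightarrow\quad\|\widehat\beta-\beta_i^*\|_1\le\rho_t(N)\le\frac h{4x_{\max}}. \tag{B.3}$$

To see this, apply Proposition 2.1 with $n\kappa=\kappa_0N/5$. Since $\kappa_0\le x_{\max}^2$, the definition of $M$ gives $n\kappa\ge2304x_{\max}^2s_0z_t$. This also implies $\lambda_0\le\kappa\tau/(24x_{\max}s_0)$. For either estimator, the $\ell_1$-error is then at most $18s_0\lambda_0/\kappa=\rho_t(N)(n/N)^{1/(1+\delta)}$. The last inequality in (B.3) follows from $N\ge Mz_t$.

*Proof of Part (i).* At least $\log_2\{t/(Kq)\}\ge\frac12\log t$ forced blocks are complete by time $t$. Hence

$$|\mathcal T_{i,t}|\ge\tfrac q2\log t\ge10M\log(2d)\log t\ge Mz_t.$$

The forced contexts are i.i.d. Moreover, $\mathbb EXX^{\mathrm T}\succeq\kappa_0\mathrm I_d$ by Assumption 2.2, since $K_{\rm opt}$ is nonempty. Apply Lemma A.3(i) with $\alpha=t^{-6}$, and then (B.3) with $N=n=|\mathcal T_{i,t}|$.

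*Proof of Part (ii).* Let $A_t$ be the event that the bound in part (i) holds for every arm. On $A_t$, the forced-sample estimators predict each difference of mean rewards to within $h/2$. So, if round $t+1$ is unforced, $\mathcal D$ contains the best arm and no arm more than $h$ below it. In particular, $\mathcal D\subseteq K_{\rm opt}$, and $\mathcal D=\{i\}$ if $X_{t+1}\in U_i$.

Let $W$ be the deterministic set of unforced rounds in $[t/2+1,t]$. At most two forced blocks meet this interval. Since $t\ge2(Kq)^2$ and $q\ge M\ge51200$,

$$|W|\ge\frac{t-1}2-2Kq\ge\frac t4\ge\frac q2\log t\ge Mz_t.$$

The vectors $V_k=X_k\mathbb 1(X_k\in U_i)$, $k\in W$, are i.i.d., with $\mathbb EV_kV_k^{\mathrm T}\succeq\kappa_0\mathrm I_d$. Consider three events.

- $\sum_{k\in W}V_kV_k^{\mathrm T}\in\mathfrak C(S,\kappa_0t/5)$. By Lemma A.3(i), this fails with probability at most $t^{-6}$.
- $A_{k-1}$ holds for all $k\in W$. By part (i), this fails with probability at most $2K(t/2)^{-5}\le t^{-4}$.
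- For every $n\le t$, the event $\mathcal E$ with $z=z_t$ holds for the first $n$ observations of arm $i$. This fails with probability at most $t^{-5}$.

On the second event, arm $i$ is played in every round $k\in W$ with $V_k\ne0$. Therefore

$$\sum_{k\in\mathcal S_{i,t}}X_kX_k^{\mathrm T}\succeq\sum_{k\in W}V_kV_k^{\mathrm T}.$$

On all three events, (B.3) applies with $n=|\mathcal S_{i,t}|$ and $N=t$.

*Proof of Part (iii).* Parts (i) and (ii) hold for all the relevant arms and all $t\ge t_0$, except with probability at most $\sum_{t\ge t_0}4Kt^{-4}\le2Kt_0^{-3}$. Suppose that they do. In an unforced round $t+1>t_0$, the best arm and the chosen arm both lie in $\mathcal D\subseteq K_{\rm opt}$, so the regret in that round is at most $2x_{\max}\rho_t(t)$. Summing, and using $\sum_{t\le T}t^{-\delta/(1+\delta)}\le2T^{1/(1+\delta)}$, gives the second term of the bound. There are at most $t_0+Kq(1+\log_2T)$ other rounds, and each costs at most $2x_{\max}\sqrt{s_0}\,b_2$. □
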